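# The limits of tolerance tuning in Bayesian learning of the optimal action-value function: sharp exploration times on a combination lock

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo, Ho and Singh (2025) learn the optimal action-value function of a Markov decision process by combining a Gaussian prior with a likelihood that enforces Bellman's equations up to a tolerance $\epsilon$. They explore by posterior sampling, and they lower $\epsilon$ adaptively in order to approach the exact posterior. We ask how much can be gained by choosing the tolerance in the best possible way.

We answer this for a deterministic combination lock with $n$ states, assuming a centred prior of fixed variance and exact posterior draws. At a constant tolerance $\epsilon$, the number $T$ of episodes needed to find the optimal path satisfies
$$\log T\asymp n\min\{1,\ \epsilon^{2/3}+(n\epsilon)^{-2}\}$$
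with probability tending to one. The exact posterior therefore needs $e^{\Theta(n)}$ episodes, while $\epsilon=n^{-3/4}$ needs $e^{\Theta(\sqrt n)}$. No adaptive choice of a tolerance common to all observations improves the order of this exponent. If the prior is wide enough relative to the small rewards, then state-action-dependent tolerances tailored to the lock need only $O(n^3)$ episodes in expectation. We also give an explicit upper bound for the exact posterior on the Deep Sea benchmark, for which we claim no lower bound.

**Keywords:** Bayesian reinforcement learning, Thompson sampling, likelihood relaxation, lower bounds, area-tilted random walks

## 1 Introduction

An agent in an unknown environment must sometimes pass up a reward it has already found in order to look for a better one. Posterior sampling does this by following, for one episode, a policy drawn according to its posterior probability of being optimal. Its success depends on how much probability the posterior leaves on policies that reach unexplored states.

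Guo, Ho and Singh (2025) build such a posterior directly on the optimal action-value function $Q^*$ of a Markov decision process (MDP). Each observed state-action pair contributes one Bellman optimality equation. For deterministic rewards these equations are exact constraints, and they are relaxed by a Gaussian kernel of width $\epsilon$, the *tolerance*.

**The tolerance.** In that work, a positive tolerance is the price of efficient Monte Carlo sampling. A five-state example shows that a large tolerance can cause wrong decisions even with complete data. The proposed algorithm therefore reduces $\epsilon$ for as long as the sampler remains effective and the Bellman error improves. State-action-dependent tolerances are suggested as a future device for saving computation.

**Exploration.** The tolerance also determines which data are collected. Guo et al. report learning times growing roughly like $d^{3.4}$ on Deep Sea problems of depth $d$, and they leave regret bounds open. It is natural to hope that a better sampler, able to reach smaller tolerances, would make the method explore efficiently in general. We give a lower bound that holds for a perfect sampler and for every adaptive schedule of common tolerances.

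**Approach and contributions.** We study a chain in which the agent can either quit for a small reward or pay a smaller cost to continue towards a prize. The prior is $\mathcal N(0,\sigma^2I)$, and all posterior draws are exact.

1. For fixed $\sigma$ and every constant tolerance, we determine the logarithm of the time to find the prize, up to constant factors and with high probability (Theorem 1). It is not monotone in $\epsilon$. The exact posterior takes exponential time, as uniformly random actions do.
2. For fixed $\sigma$, the best learning time over all adaptive rules that give the observations a common tolerance is $e^{\Theta(\sqrt n)}$ (Corollary 2).
3. If $\sigma$ is at least 400 times the quitting reward, an explicit rule with state-action-dependent tolerances has $O(n^3)$ suboptimal episodes in expectation (Theorem 5). The extension suggested by Guo et al. can thus give a superpolynomial statistical gain.
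4. On Deep Sea, with their prior and $d\le10^4$, the exact posterior has at most $d^2/2+4d^{3/2}$ suboptimal episodes in expectation (Proposition 6).

Section 2 defines the posterior and the tolerance rules, and Section 3 reviews earlier work. Section 4 treats common tolerances. Section 5 gives the two further upper bounds, and Section 6 discusses limitations. The longer proofs are in the appendix.

### 1.1 Notations

We write $\varphi_\tau$ for the $\mathcal N(0,\tau^2)$ density, and $\varphi,\Phi$ for the standard normal density and distribution function. Let $a_+=\max(a,0)$ and $a_-=(-a)_+$. The letters $C$ and $\kappa$ denote positive constants that may change from line to line. They depend only on $\sigma$ and on the reward $b$ of Example 1. The same holds for the constants implicit in $\asymp$ and in the phrase "for large $n$".

## 2 Preliminaries

### 2.1 The relaxed posterior

Consider a finite acyclic MDP with deterministic rewards and transitions. A state-action pair $e$ has reward $r_e$ and next state $s_e'$. The tabular parameter $\theta_e$ represents $Q^*(e)$. Put $V_\theta(s)=\max_a\theta_{(s,a)}$, with $V_\theta=0$ at goal states.

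Given a set $\mathcal D$ of observed pairs with tolerances $\epsilon_e$, the posterior is
$$p(\theta\mid\mathcal D)\ \propto\ \prod_e\varphi_\sigma(\theta_e)\prod_{e\in\mathcal D}\varphi_{\epsilon_e}\big(\theta_e-r_e-V_\theta(s'_e)\big).\tag{1}$$
With $\epsilon_e\equiv\epsilon$, this is the posterior that Guo et al. use for deterministic rewards. As in their algorithm, a pair enters once, however often it has been observed.

An infinite tolerance means that the factor is omitted. A zero tolerance is understood as a limit. Since the MDP is acyclic, replacing $\theta_e$ by its Bellman residual for each $e\in\mathcal D$ is a triangular change of variables with unit Jacobian. When all tolerances are zero, the observed coordinates therefore satisfy their Bellman equations. The unobserved coordinates have the prior law reweighted by
$$\exp\Big(-\sum_{e\in\mathcal D}\theta_e^2/2\sigma^2\Big).\tag{2}$$
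We call this the *exact posterior*.

### 2.2 Posterior sampling and tolerance rules

Before each episode, a *tolerance rule* chooses the tolerances. It may use the whole history, auxiliary randomness and knowledge of the MDP. A fresh $\theta$ is then drawn from (1), and its greedy policy is followed to the goal. The rule is *common* if, in each episode, all observed pairs share one tolerance in $[0,\infty)$.

Following Guo et al., the *learning time* is the first $E>1$ at which the average regret over $E$ episodes is at most $1/2$.

## 3 Related work

**Posteriors based on Bellman residuals.** The closest work to Guo et al. (2025) is its sequel, Ho, Singh and Guo (2026). It derives the exact posterior as a density on a manifold and shows that relaxation can place mass on improper policies. Its experiments find better data efficiency at small tolerances. Every policy in our example is proper, so the effect studied here is a different one. We know of no earlier bounds on exploration time as a function of the tolerance in (1).

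**Guarantees and failures of posterior sampling.** Polynomial worst-case bounds are known for randomised value iteration with suitably scaled noise (Russo, 2019) and for value-function posteriors with an optimistic prior (Dann et al., 2021). Hamidi and Bayati (2020) show that linear Thompson sampling can fail without variance inflation. Foster et al. (2023) give MDP classes on which posterior sampling is exponentially worse than another algorithm. Phan et al. (2019) show that small inference errors can cause linear regret. These works concern other sampling distributions. In our example, an approximation to the posterior explores far better than the posterior itself.

**Other relevant works.** Combination locks are a classical test of exploration (see Koenig and Simmons, 1993), and Deep Sea is due to Osband et al. (2019). The exponent $2/3$ is familiar from random walks pressed against a wall (Hryniv and Velenik, 2004; Ioffe, Shlosman and Velenik, 2015). One of our estimates adapts the second-moment argument of Kingman (1962) for queues. What we add is a comparison of the killed and reflected walks that is uniform in $\epsilon$, together with control of the data that the agent collects.

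## 4 Exploration with a common tolerance

### 4.1 The example and the main result

**Example 1.** Fix $b\in(0,1/4)$ and put $c=b/n$. The states are $1,\dots,n$ and a goal, and every episode starts at state 1. Each state has two actions.

- *Quit* leads to the goal with reward $b$.
- *Continue* leads from $t<n$ to $t+1$ with reward $-c$. From state $n$ it leads to the goal with reward 1.

All optimal action values lie in $[0,1]$. The optimal path continues throughout and earns more than $3/4$, while every other path earns between $0$ and $1/4$. Let $T$ be the first episode that follows the optimal path. The learning time is at least $T$.

Define
$$\Lambda_n(\epsilon)=n\min\{1,\ \epsilon^{2/3}+(n\epsilon)^{-2}\},\qquad\Lambda_n(0)=n.$$
Then $\Lambda_n(\epsilon)\ge\sqrt n$ for every $\epsilon$, and $\Lambda_n(n^{-3/4})\le2\sqrt n$.

**Theorem 1.** *Fix $\sigma>0$ and $b\in(0,1/4)$. There are constants $\kappa,C>0$ such that the following hold in Example 1 for large $n$.*

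1. *Let $\Lambda\ge\sqrt n$. If a common tolerance rule only uses tolerances with $\Lambda_n(\epsilon)\ge\Lambda$, then $T>e^{\kappa\Lambda}$ with probability at least $1-C/n$.*
2. *If the same common tolerance $\epsilon$ is used in every episode, then $T\le e^{C\Lambda_n(\epsilon)}$ with probability at least $1-C/n$.*

For a constant tolerance, the two parts match.

| Tolerance | Order of $\log T$ |
|---|---|
| $\epsilon\ge1$ | $n$ |
| $n^{-3/4}\le\epsilon\le1$ | $n\epsilon^{2/3}$ |
| $n^{-1}\le\epsilon\le n^{-3/4}$ | $1/(n\epsilon^2)$ |
| $0\le\epsilon\le n^{-1}$ | $n$ |

**Corollary 2.** *In the setting of Theorem 1, every common tolerance rule has learning time at least $e^{\kappa\sqrt n}$. The rule that uses $\epsilon=n^{-3/4}$ up to episode $T$, and $\epsilon=0$ afterwards, has learning time at most $e^{C\sqrt n}$. Each statement holds with probability at least $1-C/n$.*

*Proof.* For the lower bound, take $\Lambda=\sqrt n$. After episode $T$, the exact posterior values every continuation above $b$, so it never repeats an observed quit. At most $n$ further episodes are suboptimal, and the learning time is at most $2(T+n)$. ∎

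### 4.2 The probability of advancing

Consider the dataset at the start of one of the episodes $2,\dots,T$, and let $m$ be the deepest state visited. Continuing has been observed exactly at the states $t<m$. Call a state $t\le m$ *tried* if quitting has been observed there, and *untried* otherwise. State $m$ is tried.

Write $x_t$ and $y_t$ for the parameters of continuing and quitting at $t$. The episode *advances* on the event
$$A=\{x_t>y_t\text{ for all }t\le m\}.$$

Untried states can change the probability of $A$ drastically, so we first show that they do not accumulate. Put $u=\lceil n^{2/5}\rceil$, and call a dataset *regular* if every state $t\le m-u$ is tried.

**Lemma 3.** *For large $n$ and any common tolerance rule, the following all hold with probability at least $1-2/n$: $T>1$; episodes $2,\dots,T$ start from regular datasets; and episode $T$, if it occurs, starts with $m\ge n/2$.*

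*Proof.* See Appendix A.4.

**Proposition 4.** *For large $n$, every regular dataset and every $\epsilon\ge0$, the posterior satisfies $\mathbb P(A)\ge e^{-C\Lambda_n(\epsilon)}$. If also $m\ge n/2$, then $\mathbb P(A)\le e^{-\kappa\Lambda_n(\epsilon)}$.*

*Proof.* See Appendix A.3.

*Proof of Theorem 1.* Take $\kappa$ and $C$ from Proposition 4. By a union bound, the probability that one of the first $e^{\kappa\Lambda/2}$ episodes advances from a regular dataset with $m\ge n/2$ is at most $e^{-\kappa\Lambda/2}$. Together with Lemma 3, this gives part 1.

There are at most $n$ advances. At a constant tolerance, the expected number of episodes among $2,\dots,T$ that start from regular datasets is therefore at most $ne^{C\Lambda_n(\epsilon)}$. Markov's inequality and Lemma 3 give part 2. ∎

### 4.3 Why the best tolerance is positive

The following informal picture guides the proof. On $A$, the values $x_t$ form a random walk with steps of size $\epsilon$. The walk must stay above the quitting reward $b$, while the prior pulls it down with a force of about $b/\sigma^2$ at every state.

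Bellman's equations make the walk rise by $c$ per state. At zero tolerance, a positive fraction of the values must then lie well above $b$, which is exponentially unlikely. A positive tolerance lets the residuals cancel the rise, at a cost of order $c^2/\epsilon^2$ per state. However, the walk now fluctuates, and keeping it clear of $b$ costs order $\epsilon^{2/3}$ per state. The two costs balance at $\epsilon\asymp n^{-3/4}$.

The normalising constant also pays a cost of order $\epsilon^{2/3}$ per state, because the unconditioned values form a walk reflected at $b$. The proof must therefore separate the constants in these two costs.

## 5 Further upper bounds

### 5.1 State-action-dependent tolerances

Consider the following rule for Example 1. Let $m$ now be the first state with an unobserved action, and let $q=\lceil m/25\rceil$.

- Give tolerance zero to continuing at $t<m$ and to quitting at $t\le m-q$.
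- Give infinite tolerance to all other observations.

Once every pair has been observed, use tolerance zero throughout.

**Theorem 5.** *If $\sigma\ge400b$, the expected number of suboptimal episodes under this rule is at most $Cn^3$, where $C$ is an absolute constant.*

*Proof.* See Appendix A.5.

The rule ignores the quitting rewards just behind state $m$. Their restored uncertainty lifts all earlier values above $b$, so the agent is no longer stopped by the quits it remembers. The ratio 400 is the one in the experiments of Guo et al., where $\sigma=4$ and the movement rewards total about $0.01$.

### 5.2 Deep Sea

In the Deep Sea problem of Guo et al., the agent starts in cell $(0,0)$ and descends one row per step until row $d-1$. A right move earns $-1/(100d)$ and a left move earns $1/(100d)$. A treasure worth 1 is collected only if every move is to the right.

**Proposition 6.** *For $d\ge2$ and $\sigma>0$, sampling from the exact posterior on Deep Sea has at most*
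$$\frac{d^2}2+\frac{d^{3/2}}{\Phi\big(-\sqrt d/(50\sigma)\big)}$$
*suboptimal episodes in expectation. For $\sigma=4$ and $d\le10^4$, this is at most $d^2/2+4d^{3/2}$.*

*Proof.* See Appendix A.6.

## 6 Discussion and conclusion

On the combination lock, a fixed Gaussian prior gives three different learning times. The exact posterior needs $e^{\Theta(n)}$ episodes, and the best common tolerance rule needs $e^{\Theta(\sqrt n)}$. When $\sigma\ge400b$, state-action-dependent tolerances need only polynomially many. Accuracy of the posterior and quality of exploration are thus separate objectives, and a schedule that only pursues the first can be very poor for the second.

The lower bounds are asymptotic, and we have not optimised their constants. They concern a fixed MDP rather than Bayesian regret, and they do not allow $\sigma$ to grow with $n$. They are not claimed for Deep Sea. There, Proposition 6 suggests that the reported growth of $d^{3.4}$ leaves room for improvement.

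The rule in Theorem 5 uses the structure of the lock. Whether state-action-dependent tolerances can give polynomial learning times in every deterministic acyclic MDP, with a fixed prior, remains open.

## Appendix A: Proofs

### A.1 The posterior as a tilted random walk

Fix a dataset as in Section 4.2 and a common tolerance $\epsilon>0$. The parameters beyond state $m$ keep their prior law and are independent of the rest. Put
$$\beta=\frac{b\sigma^2}{\sigma^2+\epsilon^2},\qquad\tau^2=\frac{\sigma^2\epsilon^2}{\sigma^2+\epsilon^2}\le\epsilon^2,\qquad\lambda=\frac\beta{\sigma^2},\qquad k=(\lambda\epsilon)^{1/3}.$$

Under a reference law $\mathbb P_0$, take the following variables to be independent:

- $x_m\sim\mathcal N(0,\sigma^2)$;
- residuals $\zeta_t\sim\mathcal N(0,\epsilon^2)$ for $t<m$;
- $y_t\sim\mathcal N(\beta,\tau^2)$ at tried states, and $y_t\sim\mathcal N(0,\sigma^2)$ at untried states.

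Set $x_t=\max(x_{t+1},y_{t+1})-c+\zeta_t$ for $t<m$. Define the heights $h_t=x_t-\beta$ and $f_t=y_t-\beta$. By (1), the posterior has density $W/Z$ with respect to $\mathbb P_0$, where
$$W=\prod_{t<m}w_0(h_t),\qquad w_0(h)=e^{-\lambda h-h^2/2\sigma^2},\qquad Z=\mathbb E_0W.$$
Note that $w_0(h)\le\min\{C,e^{-\lambda h}\}$.

Let $\tilde h_t=h_m+\sum_{i=t}^{m-1}(\zeta_i-c)$. Backward induction shows that $A=\{\tilde h_t>f_t\text{ for all }t\le m\}$, and that $h=\tilde h$ on $A$. If $G_t$ is the distribution function of $f_t$ under $\mathbb P_0$, then
$$\mathbb P(A)=\frac{Z_A}Z,\qquad Z_A=\mathbb E_0[\mathbf 1_AW]=\mathbb E_0\Big[\prod_{t\le m}G_t(\tilde h_t)\prod_{t<m}w_0(\tilde h_t)\Big].\tag{3}$$

The representation by $W/Z$ extends continuously to $\epsilon=0$. There, ties $x_t=y_t$ have probability zero because $c>0$. Bounds on path probabilities that are uniform in $\epsilon>0$ therefore also hold at $\epsilon=0$, and we assume $\epsilon>0$ in A.2–A.4.

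### A.2 Bounds on the normalising constants

Write $\Lambda=\Lambda_n(\epsilon)$.

**Lemma 7.** *There is a constant $\epsilon_0\in(0,1]$ such that the following hold for $\epsilon\le\epsilon_0$ and large $n$.*

- *(a) For any dataset with $U$ untried states, $Z_A\ge2^{-U}e^{-C\Lambda}$.*
- *(b) For a regular dataset, $e^{-1.3mk^2-Cu}\le Z\le e^{C\Lambda}$.*
- *(c) For a regular dataset with $m\ge n/2$, $Z_A\le e^{-1.4mk^2+Cu}$.*
- *(d) In the setting of (c), if also $\epsilon\le n^{-3/4}$, then $Z_A\le e^{-\kappa\Lambda+Cu}$.*

We take $\epsilon_0\le\sigma$, so that $\beta\in[b/2,b]$ and $k^2\asymp\epsilon^{2/3}$. Decreasing $\epsilon_0$ makes $k$ as small as required.

*Proof of (a).* First let $\epsilon\le1/n$, so that $\Lambda=n$. By Kolmogorov's inequality, with probability at least $\kappa$ we have $h_m\in[2,3]$ and $|\sum_{i=t}^{m-1}\zeta_i|\le1$ for all $t$. Then $\tilde h_t\in[0,4]$, and each factor in (3) is at least $e^{-C}$.

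Now let $\epsilon>1/n$, and put $r=\epsilon/k=k^2/\lambda$. We use two standard facts.

- Brownian motion stays in $[-\rho,\rho]$ up to time $n$ with probability at least $e^{-\pi^2n/8\rho^2}$.
- Shifting a standard Gaussian vector by $\mu$ multiplies the probability of a symmetric set by at least $e^{-|\mu|^2/2}$.

Consider the event that $h_m\in[2r,3r]$ and $|\sum_{i=t}^{m-1}(\zeta_i-c)|\le r$ for all $t$. By these facts, its probability is at least
$$\kappa r\exp\big(-nc^2/2\epsilon^2-\pi^2nk^2/8\big)\ge e^{-C\Lambda}.$$
On this event $\tilde h_t\in[r,4r]$, so $w_0(\tilde h_t)\ge e^{-Ck^2}$. Also $G_t(\tilde h_t)\ge\Phi(1/k)\ge e^{-k^2}$ at tried states, and $G_t(\tilde h_t)\ge1/2$ at untried states. Substituting into (3) proves (a). ∎

*Proof of (b).* If $t+1$ is tried, then $h_t\ge f_{t+1}-c+\zeta_t$. Use $w_0(h)\le e^{-\lambda h}$ for these $t$, and $w_0\le C$ for the at most $u$ others. Independence gives
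$$Z\le\exp\big(Cu+n\lambda c+n\lambda^2\epsilon^2\big)\le e^{C\Lambda}.$$

For the lower bound, obtain $\mathbb P_1$ from $\mathbb P_0$ by giving each $\zeta_t$ the mean $-k\epsilon$, and by conditioning $x_m$ and the untried $y_t$ to lie in $[0,\beta]$. The relative entropy of $\mathbb P_1$ with respect to $\mathbb P_0$ is at most $mk^2/2+Cu$. Jensen's inequality gives
$$\log Z\ge-\frac{mk^2}2-Cu-\lambda\sum_{t<m}\mathbb E_1h_t-\frac1{2\sigma^2}\sum_{t<m}\mathbb E_1h_t^2.\tag{4}$$

Put $v_t=\max(h_t,f_t)$, $X_t=\zeta_t-c$ and $a=k\epsilon+c$. Then $h_t=v_{t+1}+X_t$, where $X_t\sim\mathcal N(-a,\epsilon^2)$ is independent of $v_{t+1}$. Moreover, $\mathbb E_1(f_t)_+^2\le\epsilon^2/2$ for every $t$, and $(v_m)_+=(f_m)_+$.

*First moments.* We have $(v_t)_+^2\le((v_{t+1})_++X_t)^2+(f_t)_+^2$, and hence
$$\mathbb E_1(v_t)_+^2\le\mathbb E_1(v_{t+1})_+^2-2a\,\mathbb E_1(v_{t+1})_++a^2+\tfrac32\epsilon^2.$$
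Summing over $t<m$ gives $2a\sum_{t<m}\mathbb E_1(v_{t+1})_+\le(m-1)a^2+\frac32m\epsilon^2$. Since $\mathbb E_1h_t=\mathbb E_1v_{t+1}-a$, it follows that
$$\lambda\sum_{t<m}\mathbb E_1h_t\le\frac{3\lambda m\epsilon^2}{4a}\le\tfrac34mk^2.$$

*Second moments.* Put $\gamma=k/\epsilon=\lambda/k^2$. Then $\mathbb E_1e^{\gamma X_t}\le e^{-k^2/2}$ and $\mathbb E_1e^{\gamma f_t}\le e^{k^2/2}$. Iterating
$$e^{\gamma v_t}\le e^{\gamma v_{t+1}}e^{\gamma X_t}+e^{\gamma f_t}$$
yields $\mathbb E_1e^{\gamma v_t}\le C/k^2$. Integrating the resulting tail bound gives
$$\mathbb E_1(v_t)_+^2\le C\gamma^{-2}\log^2(1/k)\le Ck^3.$$
Also $(v_t)_-\le|f_t|$, whose second moment is at most $\epsilon^2$ at tried states and $b^2$ at untried states. Finally, $\mathbb E_1X_t^2\le2c^2+3\epsilon^2$. Hence $\sum_{t<m}\mathbb E_1h_t^2\le C(mk^3+u)$.

Equation (4) now gives $\log Z\ge-m(\frac54k^2+Ck^3)-Cu$, which proves (b) for small $k$. ∎

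*Proof of (c).* Let $j=m-u$, so that all states $t\le j$ are tried. Put $w(h)=\Phi(h/\tau)w_0(h)$, and note that $\int w\le C$. In (3), bound the factors with $t>j$ by constants and the density of $\tilde h_j$ by $1/\sigma$. This gives
$$Z_A\le e^{Cu}\big\langle\sqrt w,K_c^{\,j-1}\sqrt w\big\rangle,$$
where $K_c$ is the operator on $L^2(\mathbb R)$ with kernel $\sqrt{w(h)}\,\varphi_\epsilon(h+c-h')\sqrt{w(h')}$.

Let $B$ be multiplication by $\sqrt w$ followed by convolution with $\varphi_{\epsilon/\sqrt2}$. Then $K_c=B^*SB$ for a translation $S$, so $\|K_c\|\le\|B\|^2=\|K_0\|$. It remains to show that $\|K_0\|\le e^{-1.4k^2}$.

By Schur's test, applied to $F/\sqrt w$, it suffices to find $F>0$ with $w\cdot(\varphi_\epsilon*F)\le e^{-1.4k^2}F$. Take
$$F(\epsilon z)=\psi(z)e^{-kz},\qquad\psi(z)=\max(1,z+z_0),\qquad z_0=k^{-1/2}.$$
For a standard normal $N$, exponential tilting gives
$$\varrho(z):=\frac{w\cdot(\varphi_\epsilon*F)}F(\epsilon z)\le\Phi(z\epsilon/\tau)\,e^{k^2/2-k^3z}\,\frac{\mathbb E\psi(z-k+N)}{\psi(z)}.$$

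If $z<-z_0/2$, the last ratio is at most 2 and $\Phi(z\epsilon/\tau)\le e^{-z^2/2}$. Thus $\varrho(z)\le1/2\le e^{-1.4k^2}$ for small $k$.

Otherwise, put $\xi=z+z_0\ge z_0/2$. For small $k$ we have $\psi(z)=\xi$ and
$$\mathbb E\psi(z-k+N)=\xi-k+\mathbb E(1-\xi+k-N)_+\le\xi-k+k^3.$$
The inequality of arithmetic and geometric means then gives
$$\log\varrho(z)\le\frac{k^2}2+k^{5/2}-k^3\xi-\frac{k-k^3}\xi\le\frac{k^2}2+k^{5/2}-2k^2\sqrt{1-k^2}.$$
The right side is $-\frac32k^2+O(k^{5/2})$, which is at most $-1.4k^2$ for small $k$. ∎

*Proof of (d).* Again let $j=m-u$, which is at least $n/3$. Fix an integer $1\le L\le j/2$. On $A$ we have $h_t\ge f_t$ for $t\le L$, and
$$h_t\ge f_{t-L}+cL-\sum_{i=t-L}^{t-1}\zeta_i\qquad(L<t\le j).$$
Thus $\sum_{t\le j}h_t\ge jcL/2+N'$ on $A$, where $N'$ is a centred Gaussian under $\mathbb P_0$ with variance at most $5jL^2\epsilon^2$. Hence
$$\log Z_A\le Cu-\tfrac12\lambda jcL+\tfrac52\lambda^2jL^2\epsilon^2.$$
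Choose $L=\lfloor\min\{j/2,\ c/(10\lambda\epsilon^2)\}\rfloor$. The right side is then at most $Cu-\lambda jcL/4$. Finally, $jc\ge b/3$, and $L\ge\kappa\Lambda$ because $\epsilon\le n^{-3/4}$. ∎

### A.3 The probability of advancing

*Proof of Proposition 4.* First let $\epsilon\le\epsilon_0$. The lower bound follows from Lemma 7(a) and (b). For the upper bound, note that $u=o(\Lambda)$ uniformly in $\epsilon$, and fix a small constant $\delta\in(0,1)$.

- If $\epsilon\le\delta n^{-3/4}$, then $mk^2\le C\delta^{2/3}\Lambda$. For small enough $\delta$, parts (b) and (d) give the result.
- If $\epsilon>\delta n^{-3/4}$, then $mk^2\ge\kappa\Lambda$. Parts (b) and (c) give $\mathbb P(A)\le e^{-0.1mk^2+Cu}$, as required.

Now let $\epsilon>\epsilon_0$, so that $\Lambda\asymp n$. Write the posterior of $(x_t,y_t)_{t\le m}$ as the prior times factors $e^{-(\text{residual})^2/2\epsilon^2}\le1$. The box $\{x_t\in(1,2),\ y_t\in(0,1)\text{ for all }t\le m\}$ lies in $A$ and has unnormalised weight at least $e^{-Cm}$. This proves the lower bound.

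It also shows that the posterior is at most $e^{Cm}$ times the prior. So there is a constant $K$ such that $\sum_{t\le m}(x_t^2+y_t^2)\le Km$ with posterior probability at least $1-e^{-m}$.

Condition on the pairs $(x_t,y_t)$ with $t$ odd. The pairs with $t$ even are then independent. Suppose that the odd pairs have total squared norm at most $Km$. At most $m/16$ of them have squared norm above $16K$, so for large $m$ at least $m/4$ even states $t<m$ have both neighbours within this bound.

At such a state, the at most three likelihood factors involving $(x_t,y_t)$ are bounded below on $\{x_t\in(0,1),\ y_t\in(1,2)\}$. Thus $y_t>x_t$ has conditional probability at least $\kappa$. Therefore $\mathbb P(A)\le e^{-m}+(1-\kappa)^{m/4}$, which proves the upper bound. ∎

### A.4 Untried states do not accumulate

Let $\mathbb E_A$ denote posterior expectation given $A$.

**Lemma 8.** *For every dataset and every $\epsilon>0$, we have $\mathbb E_Ax_t^2\le C$ for $t\le m$, and $\mathbb E_A\zeta_t\ge-C\epsilon$ for $t<m$.*

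*Proof.* Given $A$, the vector $(x,y)$ is a Gaussian restricted to a convex set. The density of $x$ is proportional to
$$\prod_{t\le m}\varphi_\sigma(x_t)G_t(x_t-\beta)\prod_{t<m}\varphi_\epsilon(x_t+c-x_{t+1}).$$
This is the $\mathcal N(0,\sigma^2I)$ density times a log-concave function, so each coordinate has variance at most $\sigma^2$ (Brascamp and Lieb, 1976).

Put $a_t=\mathbb E_Ax_t-ct$. Let $\Delta_t=a_{t+1}-a_t=-\mathbb E_A\zeta_t$ for $1\le t<m$, and let $\Delta_0=\Delta_m=0$. Integration by parts in $x_t$ gives
$$\frac{\mathbb E_Ax_t}{\sigma^2}=p_t+\frac{\Delta_t-\Delta_{t-1}}{\epsilon^2},\qquad p_t=\mathbb E_A\frac{G_t'(h_t)}{G_t(h_t)}>0.\tag{5}$$

Here $p_t$ is the conditional density of $x_t-y_t$ at zero. That density is log-concave on $[0,\infty)$, because linear images of log-concave laws are log-concave (Prékopa, 1973). Its hazard rate is therefore nondecreasing, which gives $p_t\le1/\mathbb E_A(x_t-y_t)$. Also $\mathbb E_Ay_t\le b$, since given $x$ the variable $y_t$ is a Gaussian with mean at most $b$, truncated from above.

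At an index maximising $a_t$, equation (5) gives $\mathbb E_Ax_t\le\sigma^2p_t$, and hence $\mathbb E_Ax_t\le b+\sigma$. At an index minimising $a_t$, it gives $\mathbb E_Ax_t>0$. So all $a_t$ lie in $[-b,b+\sigma]$, which proves the first claim.

Equation (5) now shows that $\Delta_t-\Delta_{t-1}\le C_1\epsilon^2$ for a constant $C_1$. Suppose that $\Delta_t=D>0$. Then $\Delta_{t-i}\ge D/2$ for $0\le i\le D/(2C_1\epsilon^2)$, and these indices are positive because $\Delta_0=0$. The sum of these terms is at least $D^2/(4C_1\epsilon^2)$. It is also a difference of two values of $a$, so it is at most $2b+\sigma$. Hence $D\le C\epsilon$. ∎

Put $g=\lceil2\log_2n\rceil$. Call a dataset *dense* if, for every $t\le m$, there is a tried state in $[t,t+g-1]$. Let $B_t$ be the event that the episode quits at $t$.

**Lemma 9.** *For large $n$, every dense dataset, every $\epsilon>0$ and every untried state $t$,*
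$$\mathbb P(A)\le R\,\mathbb P(B_t),\qquad R=Cg^2n^{1/3}.$$

*Proof.* Work in the coordinates $z=(\zeta,x_m,y)$, and select one of the two coordinates $\zeta_t$ and $x_m$. For $z\in A$ and $J>0$, form $z'$ by subtracting $J$ from the selected coordinate and replacing $y_t$ by $x_t(z)$.

This strictly lowers $x_t$ and leaves $\max(x_t,y_t)$ unchanged. All earlier values are therefore unchanged, and $z'\in B_t$. On $A$, the value $x_t$ is affine in $z$, with coefficient one on the selected coordinate. So the map from ($z$ without $y_t$, $J$) to $z'$ is injective and has unit Jacobian.

Let $D(z,J)$ be the resulting change in the log posterior density, excluding the factor $\varphi_\sigma(y_t)$. Integrating out the old $y_t$ on $A$ contributes $\Phi(x_t/\sigma)\le1$. For any $\eta>0$, Jensen's inequality and Lemma 8 give
$$\frac{\mathbb P(B_t)}{\mathbb P(A)}\ge\int_0^\eta\mathbb E_A\big[\varphi_\sigma(x_t)e^{D}\big]\,dJ\ge\kappa\int_0^\eta e^{\mathbb E_AD}\,dJ.\tag{6}$$

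*Case $\epsilon\ge n^{-1/3}$.* Select $\zeta_t$. Then
$$D=\frac{J\zeta_t}{\epsilon^2}-\frac{J^2}{2\epsilon^2}+\frac{Jx_t}{\sigma^2}-\frac{J^2}{2\sigma^2}.$$
By Lemma 8, $\mathbb E_AD\ge-C$ for $J\le\eta=\min(\epsilon,1)$. Now apply (6).

*Case $\epsilon<n^{-1/3}$.* Select $x_m$. Each $x_i$ with $i\ge t$ is replaced by some $x_i'\in[x_i-J,x_i]$. For $J\le\beta$,
$$x_i'^2-x_i^2\le J(\beta-2x_i)_+\le J(h_i)_-^2/\beta.$$
Thus $D\ge-CJ\sum_i(h_i)_-^2$.

Let $i'$ be the first tried state at or after $i$. On $A$ we have $h_i\ge f_{i'}+\sum_{l=i}^{i'-1}(\zeta_l-c)$. This expression has at most $g$ terms, and each term occurs for at most $g$ values of $i$. By the Cauchy–Schwarz inequality,
$$\sum_i(h_i)_-^2\le2g^2(\epsilon^2\Xi+1),\qquad\Xi=\sum_{i\text{ tried}}\frac{f_i^2}{\tau^2}+\sum_{i<m}\frac{\zeta_i^2}{\epsilon^2}.$$

Under $\mathbb P_0$, the variable $\Xi$ is chi-squared with at most $2n$ degrees of freedom. Lemma 7(a) gives $\mathbf 1_AW/Z_A\le e^{Cn}$. Hence $\mathbb E_Ae^{\Xi/4}\le e^{Cn}$, and so $\mathbb E_A\Xi\le Cn$.

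It follows that $\mathbb E_AD\ge-CJg^2n^{1/3}$. Apply (6) with $\eta=g^{-2}n^{-1/3}$. ∎

*Proof of Lemma 3.* Parameters at unvisited states keep their independent prior law. The actions taken on first visits are therefore independent fair coins. Except with probability $n2^{-g}\le1/n$, no $g$ consecutive coins say "continue". In that case $T>1$, every dataset before episode $T$ is dense, each advance increases $m$ by at most $g$, and episode $T$ starts with $m>n-g$.

Fix $t$. Call an episode *decisive* if it starts from a dense dataset in which $t$ is untried, and it either advances or quits at $t$. By Lemma 9, a decisive episode advances with conditional probability at most $R/(1+R)$, whatever tolerance was chosen. After a quit at $t$ there are no more decisive episodes.

On the coin event above, $t$ can remain untried until $m\ge t+u$ only if at least $u/g-1$ decisive episodes advance. A union bound over $t$ bounds the probability of this by
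$$n\exp\Big(-\frac{u/g-1}{1+R}\Big)\le n\exp\big(-\kappa n^{1/15}/\log^3n\big),$$
which is at most $1/n$ for large $n$. ∎

### A.5 State-action-dependent tolerances

*Proof of Theorem 5.* All constants in this proof are absolute. We show that each action at state $m$ is taken with probability at least $\kappa/m^2$. There are $2n$ pairs, and every episode is optimal once all have been observed, so this suffices.

The posterior is symmetric in $x_m$ and $y_m$. We therefore need only consider $A=\{x_t>y_t\text{ for all }t\le m\}$. The case $m=1$ is immediate, so assume $m\ge2$, which gives $q\le m-1$.

The free variables up to state $m$ are
$$Y_0=x_m,\qquad Y_i=y_{m-i+1}+c(i-1)\quad(1\le i\le q).$$
Under the prior they are independent, with variance $\sigma^2$ and means in $[0,b]$. Put $M=\max_iY_i$.

For $1\le i\le q$ we have $x_{m-i}=\max(Y_0,\dots,Y_i)-ci$. For $i>q$ we have $x_{m-i}\ge M-ci$, with equality when $M>2b$. By (2), the posterior is the prior reweighted by $W=\exp(-\sum_{t<m}x_t^2/2\sigma^2)\le1$.

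*Step 1: the interval $I=(2b,\sigma/4]$ contains $M$ with posterior probability at least $\kappa$.* We compare unnormalised weights, using $b\le0.0025\sigma$ and $q=\lceil m/25\rceil$.

- The event $M\le2b$ has weight at most $\Phi(0.005)^q\le e^{-0.0275m}$.
- The event $M>\sigma/4$ has weight at most $\exp(-(m-q)\,0.2475^2/2)\le Ce^{-0.029m}$.
- The event that $Y_0\in[0.030\sigma,0.031\sigma]$ and all other $Y_i<0.030\sigma$ implies $M\in I$. It has weight at least $\kappa\,\Phi(0.0275)^q\exp(-0.031^2m/2)\ge\kappa e^{-0.0274m}$.

*Step 2: $\mathbb P(A\mid M)\ge1/(2(q+1)^2)$ when $M\in I$.* Under the prior, given $M$, the index $i$ attains the maximum with probability proportional to $(\varphi/\Phi)((M-\mathbb EY_i)/\sigma)$. These arguments lie in $[0,1/4]$, where $\varphi/\Phi\in[1/2,1]$. So $Y_0=M$ has conditional prior probability at least $1/(2(q+1))$. In that case $A$ holds, and $W$ equals
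$$W_M=\exp\Big(-\sum_{i=1}^{m-1}(M-ci)^2/2\sigma^2\Big).$$

Whichever index attains the maximum, we have
$$\frac W{W_M}\le\exp\Big(\frac1{4\sigma}\sum_{i=1}^q\min_{1\le l\le i}(M-Y_l)\Big).$$
Under the prior, given $M$ and the maximising index, the gaps $M-Y_l$ are independent. Each is zero or has hazard rate at least $1/(2\sigma)$. They are therefore stochastically dominated by $2\sigma E_l$, where the $E_l$ are independent standard exponentials. The conditional prior mean of $W/W_M$ is thus at most
$$a_q=\mathbb E\exp\Big(\frac12\sum_{i=1}^q\min(E_1,\dots,E_i)\Big).$$

Condition on the value and position of the smallest $E_l$. The memoryless property gives $a_q=(2/q)\sum_{l=0}^{q-1}a_l$ with $a_0=1$, and hence $a_q=q+1$. This proves Step 2, and the two steps give $\mathbb P(A)\ge\kappa/m^2$. ∎

### A.6 The exact posterior on Deep Sea

*Proof of Proposition 6.* Call an episode *idle* if it uses only observed pairs.

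Consider a non-idle episode other than the first. Its first unobserved pair lies at a previously visited state, where the other action has been observed. Each non-goal state can play this role once. So there are at most $1+d(d-1)/2\le d^2/2$ non-idle episodes.

In an idle episode, the return equals the sampled value of the initial state. Once the treasure has been found, that value is at least the optimal return, so idle episodes are optimal. It remains to count the idle episodes before then.

Let the first unobserved right move on the diagonal be at cell $(m,m)$, with parameter $x$. Diagonal cells can only be entered along the diagonal. Hence $x$ affects no observed coordinate except the $m$ earlier right moves. Condition on the other unobserved coordinates. By (2), $x$ has density proportional to $\varphi_\sigma(x)w(x)$, where $w\le1$ is the weight of those $m$ moves.

The conditioning determines
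$$M=\max_{0\le t\le m}\Big\{\theta_{((t,t),\text{left})}+\frac{m-t}{100d}\Big\}.$$
An idle episode leaves the diagonal at a maximising $t$ and then follows an observed path without the treasure. So idleness requires $M\le1/50$.

When $M\le1/50$ and $x>1/50$, the episode takes the new right move. The $m$ earlier right moves then have values in $[0,x]$. This event therefore has unnormalised weight at least
$$\int_{1/50}^\infty\varphi_\sigma(x)e^{-mx^2/2\sigma^2}\,dx=\frac{\Phi\big(-\sqrt{m+1}/(50\sigma)\big)}{\sqrt{m+1}}\ \ge\ p:=\frac{\Phi\big(-\sqrt d/(50\sigma)\big)}{\sqrt d},$$
whereas idleness has weight at most one.

In each episode before the treasure is found, the probability of being idle is thus at most $1/p$ times the probability of taking a new right move on the diagonal. Fewer than $d$ episodes take such a move. The expected number of idle episodes before the treasure is therefore at most $d/p$. The numerical bound follows from $\Phi(-1/2)>1/4$. ∎
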